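# Where Does the Long-Only Markowitz Portfolio Collapse?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ban on short sales moves the trough in the backtested Sharpe ratio of the Markowitz portfolio away from the point where the number of assets ($N$) equals the number of training observations ($T$). We ask where it goes. Let returns be i.i.d. with positive means and mild moment and density bounds. Let $N$ be proportional to $T$, and let the backtest length $M$ and the inverse ridge penalty $1/z$ grow exponentially in $T$. If the probability $p$ that a training window contains a long-only arbitrage has an exponential rate, we obtain the exact exponential rate of the realized Sharpe ratio, apart from one boundary case. On this scale the trough lies where $p\approx\max(z,1/M)$. It is therefore caused by rare windows, and it comes before the interpolation threshold. We compute the rate of $p$ for sign-symmetric returns and for Gaussian factor models with loadings of both signs.

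## 1 Introduction

An investor who follows Markowitz (1952) but cannot sell short estimates the mean $\hat\mu$ and covariance $\hat\Sigma$ of $N$ assets from $T$ observations, and then holds

$$\hat w(z)=\arg\max_{w\ge0}\Big\{w'\hat\mu-\tfrac12w'(\hat\Sigma+zI)w\Big\},\tag{1}$$

where $z>0$ is a ridge penalty. Without the constraint, and with $z$ near zero, out-of-sample performance collapses when the complexity $c=N/T$ is near one. This is where portfolios begin to *interpolate*, that is, to earn a constant positive return throughout the training window.

Hellum, Jensen, Kelly, and Malamud (2026), henceforth HJKM, impose the constraint in a rolling backtest. They use $T=12$ months and random selections from 153 factor portfolios. The ridgeless Sharpe ratio still collapses, but near $c=1.5$. They attribute the shift to the larger number of assets that a constrained portfolio typically needs in order to interpolate. For independent symmetric returns, however, that number is $2T$. What determines the location of the collapse?

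We give four answers. First, the trough in HJKM is not where a typical window starts to interpolate. For any 153 return series in general position, a random selection of 17 assets interpolates in fewer than 16% of twelve-month windows on average.

Second, and this is our main result, the trough depends on the length $M$ of the backtest. We consider i.i.d. returns with positive means, polynomial bounds on second moments and densities, and no other restriction on cross-sectional dependence. We let $M$ and $1/z$ grow exponentially in $T$, and we assume that the interpolation probability $p$ has an exponential rate. Up to factors $e^{o(T)}$, the realized Sharpe ratio is

$$\widehat{SR}\;\approx\;\begin{cases}1,&p\ll 1/M,\\[2pt]\dfrac{1+p/z}{\sqrt{1+p/z^2}},&p\gg1/M,\end{cases}\tag{2}$$

where $\ll$ and $\gg$ denote exponential gaps. This expression is lowest where $p\approx\max(z,1/M)$.

Third, we compute the rate of $p$ for sign-symmetric returns and for Gaussian factor models with loadings of both signs. In the first case the choice of $M$ can place the ridgeless trough anywhere between $c=1$ and $c=2$. In the second case the trough comes no earlier.

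Fourth, a correct constraint can hurt. Take uncorrelated Gaussian assets with comparable variances and positive means of order $N^{-1/2}$, so that the true efficient portfolio is long-only. In our asymptotic regime the constrained Sharpe ratio tends to zero on a whole interval of $c$, while that of the unconstrained ridge portfolio stays bounded away from zero. Rescaling the constrained weights to sum to one removes the collapse.

Why do rare windows matter so much? A window that interpolates receives leverage of order $1/z$. Without the constraint, either every window interpolates or none does, and this common scale cancels from the Sharpe ratio. With the constraint, interpolation is a random event. When it occurs only a few times, those few months make up the whole track record.

### 1.1 Literature Review

Jagannathan and Ma (2003) explain why short-sale constraints can reduce risk even when they are wrong. The closest theoretical study is Kondor, Papp, and Caccioli (2017). They apply the replica method to the long-only minimum variance portfolio of independent Gaussian assets. They find a transition at $c=2$, at which estimation error stays finite, and they note that zero-variance solutions are rare for $1<c<2$. We show that these rare solutions govern a backtest of (1). Lu, Yang, and Zhang (2024) and Chang, Ding, Shi, and Zhang (2026) study double descent in portfolio choice through typical performance.

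Zhu and Lu (2026) study rare failures of unconstrained ridgeless regression. Away from $c=1$, these have probability $e^{-\Theta(T\log T)}$, which is too small to matter in an exponentially long backtest. Under the constraint, failures have probability $e^{-\Theta(T)}$, and they do matter. Bartolucci, Caccioli, Caravelli, and Vivo (2026) derive large deviations of the training loss in regression by the replica method.

Our geometric tools are classical. Wendel (1962) computes the probability that symmetric random points contain the origin in their convex hull. Wagner and Welzl (2001) show that the symmetric case is extremal. Their bound is a continuous form of the upper bound theorem of McMullen (1970); see also Welzl (2001) and Hayakawa, Lyons, and Oberhauser (2023). Our Proposition 2 applies this known connection to portfolios. Our Gaussian calculations rest on Amelunxen, Lotz, McCoy, and Tropp (2014) and McCoy and Tropp (2014).

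The main new tool is Lemma 2, which shows that nearly interpolating is no more likely, on the exponential scale, than interpolating with moderate weights. Cheung, Cucker, and Hauser (2005) and Amelunxen and Bürgisser (2015) bound the probability of nearly ill-posed conic systems under rotation invariance. Our comparison is relative to an unknown, exponentially small probability, and it needs no invariance.

## 2 Two Facts About Long-Only Backtests

### 2.1 Setting and Methods

At each date $t=1,\dots,M$, we compute the sample mean and covariance (with divisor $T$) of the excess returns $R_{t-T+1},\dots,R_t$. We solve (1) and record $r_t=\hat w_t(z)'R_{t+1}$. The weights are not rescaled, which is how we read the constrained design of HJKM. The realized Sharpe ratio is

$$\widehat{SR}=\bar r\Big/\Big(M^{-1}\sum_t(r_t-\bar r)^2\Big)^{1/2}.$$

The *ridgeless* Sharpe ratio is its limit as $z\downarrow0$ with the data held fixed. A window *interpolates* if some $w\ge0$ earns a return of exactly one at each of its $T$ dates. We write $\iota$ for a vector of ones.

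### 2.2 The Role of a Single Window

As $z\downarrow0$, the vector $z\hat w_t(z)$ has a limit $\hat v_t$. This limit is nonzero exactly when window $t$ interpolates (Lemma 1).

**Proposition 1.** *Suppose that exactly $J<M$ windows interpolate and that $\hat v_t'R_{t+1}\neq0$ for some $t$. Then the ridgeless Sharpe ratio satisfies $|\widehat{SR}|\le\sqrt{J/(M-J)}$.*

In a backtest of 600 months, a single interpolating window therefore holds the annualized Sharpe ratio below 0.15, however well the portfolio does in the other months.

### 2.3 The Role of the Asset Universe

When assets are drawn at random from a universe, the frequency of interpolation has a ceiling that does not depend on the data.

**Proposition 2.** *Let $X$ be the $T\times U$ matrix of returns on a universe of $U$ assets in one window, with $d=U-T\ge2$. Suppose that all $T\times T$ minors of $[X,\iota]$ are nonzero. For $T\le N<U$, the fraction of $N$-asset subsets that interpolate is at most*

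$$\bar p=\binom UN^{-1}\sum_{j=0}^{d}\binom{d-j}{N-T}\binom{T-1+\min(j,d-j)}{T-1}.\tag{3}$$

*Some such $X$ attains the bound.*

The following table evaluates (3) for $U=153$ and $T=12$, rounding $\bar p$ up. The second row is the complexity measure in Figure 1 of HJKM.

| $N$ | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 19 | 20 | 21 |
|---|---|---|---|---|---|---|---|---|---|---|
| $N/(T-1)$ | 1.09 | 1.18 | 1.27 | 1.36 | 1.45 | 1.55 | 1.64 | 1.73 | 1.82 | 1.91 |
| $\bar p$ (%) | 0.1 | 0.5 | 1.8 | 4.4 | 8.9 | 15.4 | 23.9 | 33.6 | 44.1 | 54.4 |

The bound holds window by window, so it requires neither stationarity nor independence. At the reported trough, interpolation is the exception. Its expected frequency cannot reach one half before $N=21$.

## 3 Theory

Proposition 1 gives only an upper bound. To locate the trough we need matching lower bounds, and we must account for windows that almost interpolate. All limits below are as $T\to\infty$ with $N/T\to c\in(0,\infty)$.

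**Assumption 1.** *The returns $R_t\in\mathbb R^N$ are i.i.d. with mean $\mu$ and have a joint density. For a constant $a>0$, we have $\min_i\mu_i\ge T^{-a}$ and $E\|R_t\|^2\le T^a$, and the density of $u'R_t$ is at most $T^a$ for every unit vector $u$.*

This allows strong factors, skewness, and infinite third moments. Let $p(k)$ be the probability that some $w\ge0$ satisfies $w'R_1=\dots=w'R_k=1$.

**Assumption 2.** *There is $\mathcal I\in[0,\infty]$ such that $-T^{-1}\log p(k)\to\mathcal I$ whenever $k/T\to1$.*

This is a regularity condition. Because $p(k)$ is monotone in $k$, Helly's selection theorem shows that every sequence of markets, indexed by $N$, has a subsequence along which it holds for all but countably many $c$.

**Assumption 3.** *We have $T^{-1}\log M\to\alpha\in(0,\infty)$. Either $T^{-1}\log(1/z)\to\beta\in(0,\infty)$, or the Sharpe ratio is ridgeless, in which case we set $\beta=\infty$.*

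**Theorem 1 (Location and Depth of the Collapse).** *Under Assumptions 1–3, suppose that $\mathcal I\ne\alpha$. Then $P(\widehat{SR}>0)\to1$ and, in probability,*

$$-\frac1T\log\widehat{SR}\;\to\;\begin{cases}\tfrac12\min(\mathcal I,\,2\beta-\mathcal I),&\mathcal I<\min(\alpha,2\beta),\\[2pt]0,&\text{otherwise.}\end{cases}\tag{4}$$

The Sharpe ratio thus vanishes exponentially exactly when $0<\mathcal I<\min(\alpha,2\beta)$. The decay is fastest as $\mathcal I$ rises to $\min(\alpha,\beta)$, and we call this point the *trough*. The return distribution enters only through $\mathcal I$, which we compute next. We write $\Phi$ for the standard normal distribution function.

**Theorem 2 (Explicit Rates).** *Let Assumption 1 hold. If $c<1$, Assumption 2 holds with $\mathcal I=\infty$. If $c>1$, it holds with*

$$\mathcal I(c)=\sup_{s\ge1}\{\log s-c\,\Psi(s)\}\tag{5}$$

*in each of the following cases.*

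*(i) The law of $R_t-\mu$ is invariant under changing the sign of any coordinate. Then $\Psi(s)=\log\frac{1+s}2$, so that $\mathcal I(c)$ equals*

$$\mathcal I_0(c)=(c-1)\log(c-1)-c\log(c/2)\quad\text{for }c<2,\qquad \mathcal I_0(c)=0\quad\text{for }c\ge2.$$

*(ii) Returns are Gaussian with covariance $D^{1/2}(I+BB')D^{1/2}$, where $D$ is positive and diagonal and $B$ has a fixed number of columns. The rows $b_i$ of $B$ are uniformly bounded, and their empirical law converges to a law $\nu$. The origin lies in the interior of the convex hull of the support of $\nu$. Then*

$$\Psi(s)=\min_\lambda\int\log\phi_s(b'\lambda)\,\nu(db),\qquad\phi_s(y)=\Phi(-y)+s\,e^{(s^2-1)y^2/2}\,\Phi(sy).$$

*In both cases $\mathcal I\ge\mathcal I_0$, and $\mathcal I$ decreases continuously and strictly until it reaches zero at some $c_0\in[2,\infty)$. If $\min(\alpha,\beta)<\log2$, the trough is at the unique $c^*\in(1,c_0)$ with $\mathcal I(c^*)=\min(\alpha,\beta)$.*

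A zero exponent in (4) leaves room for slower decay. Our last theorem excludes this in well-conditioned Gaussian markets, and it compares (1) with two other portfolios.

**Theorem 3 (Portfolios That Do Not Collapse).** *Let returns be i.i.d. Gaussian with mean $\mu$ and covariance $\Sigma$. Suppose that the eigenvalues of $\Sigma$ and the numbers $\sqrt N\mu_i$ lie in $[1/\Gamma,\Gamma]$ for a constant $\Gamma$. Under Assumption 3, each of the following strategies satisfies $P(\widehat{SR}\ge\kappa)\to1$ for some constant $\kappa>0$:*

*(i) the fully invested portfolio $\hat w/\iota'\hat w$ (set to zero if $\hat w=0$), for every $c$;*

*(ii) the unconstrained ridge portfolio $(\hat\Sigma+zI)^{-1}\hat\mu$, for every $c>1$;*

*(iii) the portfolio (1), if there is $\mathcal I>\min(\alpha,2\beta)$ such that $p(k)\le e^{-\mathcal IT+o(T)}$ whenever $k/T\to1$;*

*(iv) the portfolio (1), if $p(\lceil(1+\zeta)T\rceil)\to1$ for some $\zeta>0$.*

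In (ii), the ridgeless limit is proportional to the projection of $\hat\mu$ on the null space of $\hat\Sigma$. It differs from the pseudo-inverse portfolio.

### 3.1 Economic Interpretation

Interpolating windows contribute about $p/z$ to the mean return and $p/z^2$ to its variance. As $p$ rises, they take over the variance first, and the Sharpe ratio falls. Later they take over the mean, and the Sharpe ratio recovers like $\sqrt p$. None of this is visible until the backtest is long enough to contain such a window. The ascent after the trough therefore reflects diversification *over time*, because more months receive comparable leverage.

Uncorrelated assets give the complete picture. Take $\Sigma$ diagonal in Theorem 3, suppose that $\min(\alpha,2\beta)<\log2$, and define $\underline c$ by $\mathcal I_0(\underline c)=\min(\alpha,2\beta)$. The three theorems, together with the binomial bounds (10) below, give the following Sharpe ratios. "Positive" means bounded away from zero.

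| | $c<\underline c$ | $\underline c<c<2$ | $c>2$ |
|---|---|---|---|
| Long-only, as in (1) | positive | tends to zero | positive |
| Long-only, fully invested | positive | positive | positive |
| Unconstrained ridge | positive if $c>1$ | positive | positive |

The constraint removes the collapse at $c=1$ and creates one on an interval, even though $\Sigma^{-1}\mu$ satisfies it. On that interval the composition of the portfolio is sound, and the damage comes from variation in its scale.

Assumption 3 is designed for short windows and long histories. In HJKM, $T=12$ and $M\approx600$, so $T^{-1}\log M\approx0.53$. For sign-symmetric returns this value gives a ridgeless trough at $c^*\approx1.05$, and the common factors of Theorem 2(ii) can only move it to the right. We do not derive the empirical value 1.5. That would require the dependence structure of the data, and our exponents ignore corrections that may matter at $T=12$. Only the results of Section 2 apply exactly at that sample size.

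## 4 Conclusion

Under our assumptions, the long-only Markowitz portfolio collapses where interpolation is rare but occurs often enough to enter the backtest and dominate its risk. The location of the trough depends on the backtest length and the ridge penalty as well as on the market. The theory suggests three empirical checks. A few windows should account for most of the realized variance at the trough. Longer ridgeless backtests should move the trough to smaller $N$. Rescaling the weights to sum to one should remove it.

## References

Amelunxen, D. and P. Bürgisser, "Probabilistic analysis of the Grassmann condition number," *Foundations of Computational Mathematics*, 2015, *15*.

Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, 2014, *3*.

Bartolucci, S., F. Caccioli, F. Caravelli, and P. Vivo, "Large deviations for linear regressions," arXiv:2609.03111, 2026.

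Chang, J., Y. Ding, Z. Shi, and B. Zhang, "Zero variance portfolio," arXiv:2602.19462, 2026.

Cheung, D., F. Cucker, and R. Hauser, "Tail decay and moment estimates of a condition number for random linear conic systems," *SIAM Journal on Optimization*, 2005, *15*.

Eaves, B. C., "On quadratic programming," *Management Science*, 1971, *17*.

Gordon, Y., "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

Goreinov, S. A. and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemporary Mathematics*, 2001, *280*.

Hayakawa, S., T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probability Theory and Related Fields*, 2023, *185*.

Hellum, O., T. I. Jensen, B. Kelly, and S. Malamud, "Surprises in modern portfolio theory," working paper, 2026.

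Jagannathan, R. and T. Ma, "Risk reduction in large portfolios: Why imposing the wrong constraints helps," *Journal of Finance*, 2003, *58*.

Kondor, I., G. Papp, and F. Caccioli, "Analytic solution to variance optimization with no short-selling," arXiv:1612.07067, 2017.

Lu, Y., Y. Yang, and T. Zhang, "Double descent in portfolio optimization: Dance between theoretical Sharpe ratio and estimation accuracy," arXiv:2411.18830, 2024.

Markowitz, H., "Portfolio selection," *Journal of Finance*, 1952, *7*.

McCoy, M. B. and J. A. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes," *Discrete & Computational Geometry*, 2014, *51*.

McMullen, P., "The maximum numbers of faces of a convex polytope," *Mathematika*, 1970, *17*.

Wagner, U. and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete & Computational Geometry*, 2001, *26*.

Welzl, E., "Entering and leaving $j$-facets," *Discrete & Computational Geometry*, 2001, *25*.

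Wendel, J. G., "A problem in geometric probability," *Mathematica Scandinavica*, 1962, *11*.

Zhu, Y. and Y. Lu, "High-dimensional interpolators can be fragile: Heavy tails and high-dimensional large deviations," arXiv:2607.09547, 2026.

## Appendix

## A Proofs

### A.1 Finite-sample results

For a fixed window, let $\mathcal K=\{w\ge0:\hat\Sigma w=0\}$, and let $\hat v$ be the Euclidean projection of $\hat\mu$ on $\mathcal K$.

**Lemma 1.** *As $z\downarrow0$, $z\hat w(z)\to\hat v$. The window interpolates if and only if $\hat v\ne0$. If it does not interpolate, then $\hat w(z)$ converges to a vector $w_0$, and $\|\hat w(z)\|\le\|w_0\|$ for all $z$.*

**Proof.** Let $f(x)=x'\hat\mu-\|x\|^2/2$, whose unique maximizer on $\mathcal K$ is $\hat v$. The vector $x_z=z\hat w(z)$ maximizes $f(x)-x'\hat\Sigma x/(2z)$ over $x\ge0$. Hence

$$f(x_z)-x_z'\hat\Sigma x_z/(2z)\ge f(\hat v)\ge0.$$

It follows that $x_z$ is bounded and that every limit point lies in $\mathcal K$ and equals $\hat v$.

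Both interpolation and $\hat v\neq0$ mean that some $w\in\mathcal K$ has $w'\hat\mu>0$. If there is no such $w$, the problem (1) with $z=0$ has no direction of unbounded ascent, so it attains its maximum (Eaves, 1971). Let $w_0$ be the maximizer of least norm. Comparing objectives gives $\|\hat w(z)\|\le\|w_0\|$ and shows that every limit point of $\hat w(z)$ is a maximizer. Thus $\hat w(z)\to w_0$. □

**Proof of Proposition 1.** The limits $y_t=\hat v_t'R_{t+1}$ of $zr_t$ are not all zero, and at most $J$ of them are nonzero. By Cauchy–Schwarz, $\bar y^2\le(J/M)\,M^{-1}\sum_ty_t^2$. The claim follows because the Sharpe ratio is scale invariant, and is continuous wherever the sample variance is positive. □

**Proof of Proposition 2.** Every solution of $Xw=\iota$ has at least $T$ nonzero entries. Suppose that a set $S$ of assets interpolates. Any $T$ positive entries of an interpolating portfolio index an invertible submatrix. We can therefore raise the other entries in $S$ slightly and adjust these $T$, which gives a nonnegative solution with support exactly $S$. In particular, if any subset interpolates, there is a strictly positive solution $w^0$.

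Parametrize all solutions as $w_i=w_i^0(1-u_i'x)$ with $x\in\mathbb R^d$. The vectors $u_i$ span $\mathbb R^d$. They lie on no hyperplane $\{u:u'x=1\}$, because $w=0$ is not a solution. Their convex hull is thus a $d$-dimensional polytope with at most $U$ vertices.

A nonnegative solution with support $S$, where $|S|=N$, exposes a face containing exactly the $u_i$ with $i\notin S$. These vectors are linearly independent, because the entries of a solution outside $S$ can be prescribed freely. Distinct interpolating subsets therefore give distinct faces of dimension $U-N-1$. By the upper bound theorem (McMullen, 1970), the number of such faces is at most that of the cyclic $d$-polytope with $U$ vertices. That number is the sum in (3).

For sharpness, let the $u_i$ be the vertices of a cyclic polytope with the origin in its interior. The $d$-dimensional affine space $\{(1-u_i'x)_i:x\in\mathbb R^d\}$ misses the origin, so it equals $\{w:Xw=\iota\}$ for some $X$. The polytope is simplicial. Each face of dimension $U-N-1$ therefore gives a nonnegative solution whose $N$ positive entries index columns of rank $T$. Such solutions survive a small perturbation of $X$ into general position. □

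### A.2 Near interpolation

From here on, Assumption 1 holds and $T$ is large. We write "poly" for a quantity bounded by a fixed power of $T$. A quantity is *negligible* if it is $O(e^{-AT})$ for every $A$. Set

$$Y_t=\frac{(R_t',-1)'}{\sqrt{1+\|R_t\|^2}},\qquad\delta=T^{-3a-4},\quad\gamma=\frac\delta{2T},\quad\tau=\frac{\gamma}{4\sqrt{N+1}},\quad\epsilon=\frac{\gamma\tau}2 .$$

We say that $m$ observations *nearly interpolate* if some unit vector $v\ge0$ has $|v'Y_t|\le\epsilon$ for all of them. They *robustly interpolate* if they interpolate with $\|w\|\le2/\epsilon$. Let $q(m)$ and $p^\circ(m)$ be the probabilities of these events. Clearly $p^\circ\le p\le q$.

**Lemma 2.** *For $2\le k<m\le2T$,*

$$q(m)\le\binom mk\,p^\circ(k)+2^{N+1+m}\,T^{-(m-k)}.\tag{6}$$

*Under Assumption 2, both $-T^{-1}\log q(T)$ and $-T^{-1}\log p^\circ(T)$ tend to $\mathcal I$.*

**Proof.** *Step 1 (small balls).* We claim that $P(|v'Y_t|\le\delta)\le1/T$ for every fixed unit vector $v=(u,v_0)$. Put $H=T^{a+1}$. By Markov's inequality, $1+\|R_t\|^2\le H^2$ outside an event of probability $2T^{-2}$.

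If $\|u\|\le1/(4H)$, then off this event $|u'R_t-v_0|\ge1/2$, so $|v'Y_t|>\delta$. If $\|u\|>1/(4H)$, the density bound gives

$$P(|u'R_t-v_0|\le\delta H)\le8\delta H^2T^a=8T^{-2}.$$

The claim follows.

*Step 2 (well-conditioned submatrices).* Let $Y$ have rows $Y_1',\dots,Y_m'$, and let $k'=\min(k,N+1)$. For each set $S$ of $k'$ columns, choose a $k'\times k'$ submatrix $Q_S$ of $Y_S$ with the largest absolute determinant, a device taken from Goreinov and Tyrtyshnikov (2001). It is almost surely invertible. By Cramer's rule, all entries of $Y_SQ_S^{-1}$ lie in $[-1,1]$.

Suppose that the least singular value of $Q_S$ is below $\gamma\sqrt{k'}$, which is at most $\delta/\sqrt{k'}$. Then some column of $Q_S^{-1}$ has norm above $1/\delta$. After normalization, this column is orthogonal to $k'-1$ rows of $Y_S$, and its inner product with every other row is at most $\delta$ in absolute value. Those $k'-1$ rows determine it up to sign, and the other rows are independent of them.

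We apply Step 1 and take a union bound over $S$ and the $k'-1$ rows. Outside an event of probability $2^{N+1+m}T^{-(m-k)}$, we obtain

$$\|Q_Sx\|\ge\gamma\sqrt{k'}\,\|x\|\quad\text{for all $S$ and $x$.}\tag{7}$$

*Step 3 (correction).* Suppose that (7) holds and that a unit vector $v\ge0$ has $\|Yv\|_\infty\le\epsilon$. Let $S$ index its $k'$ largest entries. Since the rows of $Y$ are unit vectors,

$$\gamma(1-\|v_{S^c}\|)\le\gamma\|v_S\|\le\|Q_Sv_S\|/\sqrt{k'}\le\epsilon+\|v_{S^c}\|.$$

Hence $\|v_{S^c}\|\ge\gamma/4$. In particular $S^c$ is nonempty, so $k'=k$, and at least $k+1$ entries of $v$ are at least $\tau$.

Choose a set $S'$ of $k$ such entries that excludes the last coordinate. Let $A$ be the set of rows of $Q_{S'}$, and let $\tilde v$ be $v$ with $\epsilon$ added to its last coordinate. By (7), there is a vector $h$ supported on $S'$ with $Y_Ah=Y_A\tilde v$ and $\|h\|\le2\epsilon/\gamma=\tau$.

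The vector $\tilde v-h$ is nonnegative and is annihilated by $Y_A$. Its last coordinate is at least $\epsilon$, and its first $N$ coordinates have norm at most 2. Dividing by the last coordinate shows that the observations in $A$ robustly interpolate. A union bound over $A$ proves (6).

*Step 4 (rates).* Let $n=\lceil T/\sqrt{\log T}\rceil$, and apply (6) with $(m,k)=(T,T-n)$ and with $(m,k)=(T+n,T)$. The binomial coefficients are $e^{o(T)}$ and the remainders are negligible. Up to negligible terms, therefore,

$$q(T)\le e^{o(T)}p(T-n),\qquad p(T+n)\le e^{o(T)}p^\circ(T).$$

Together with $p^\circ\le p\le q$, this proves the last claim. □

### A.3 Leverage

For one window, let $L=\|\hat w(z)\|$, let $V$ be the optimal value in (1), and let $\rho=\min_t\|R_t\|$. Let $\mathcal A$ be the event that the window nearly interpolates.

**Lemma 3.** *The following hold simultaneously for all $z\in(0,1]$.*

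*(a) Off $\mathcal A$, $L\le T/\epsilon^2$.*

*(b) Always, $zL\le2\rho+\sqrt{zT}$.*

*(c) If the window robustly interpolates and $z\le\epsilon^2/(8T)$, then $zL\ge\epsilon^2/(16\rho)$.*

*(d) With probability at least $T^{-3a}/8$, $L\ge T^{-5a}/18$.*

**Proof.** Optimality along the ray through $\hat w$ gives

$$2V=\hat w'\hat\mu=\hat w'\hat\Sigma\hat w+zL^2.\tag{8}$$

Thus $(\hat w'R_t-2V)^2\le T\hat w'\hat\Sigma\hat w\le2TV$ at every date in the window.

If $L>0$, the unit vector $v$ proportional to $(\hat w,2V)$ satisfies $(v'Y_t)^2\le2TV/(L^2+4V^2)\le T/L$. This proves (a).

At the date that attains $\rho$, we get $2V\le\rho L+\sqrt{2TV}\le\rho L+T/2+V$. Hence $zL^2\le2V\le2\rho L+T$, which gives (b).

If $w$ interpolates, optimizing over its multiples gives $2V\ge1/(z\|w\|^2)$. In the setting of (c), therefore, $2\rho L+T\ge\epsilon^2/(4z)$, and (c) follows.

For (d), the first-order condition for asset 1 gives $\hat\mu_1\le(\operatorname{tr}\hat\Sigma+1)L$. By Cauchy–Schwarz,

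$$P(\hat\mu_1\ge\mu_1/2)\ge\mu_1^2/(4E\hat\mu_1^2)\ge T^{-3a}/4.$$

By Markov's inequality, $P(\operatorname{tr}\hat\Sigma>8T^{4a})\le T^{-3a}/8$. These bounds give (d). □

The minimum $\rho$ has very light tails even when returns do not. By independence,

$$E[\rho^2;\rho>T^{a+1}]\le T^a\,P(\|R_1\|>T^{a+1})^{T-1},$$

which is negligible. For $j=1,2$ and $z\le\epsilon^2/(8T)$, parts (b) and (c) now give, up to negligible terms,

$$p^\circ(T)/\text{poly}\;\le\;E[(zL)^j;\mathcal A]\;\le\;\text{poly}\cdot q(T).\tag{9}$$

The same bounds hold for $E\|\hat v\|^j$, since $\hat v=0$ off $\mathcal A$.

### A.4 Proof of Theorem 1

We define weights $x_t\ge0$ and exponents $e_1,e_2$ in three cases.

- **Case 1: $\mathcal I>\alpha$.** Let $x_t=\hat w_t1_{\mathcal A_t^c}$, or its limit as $z\downarrow0$ in the ridgeless case, and let $e_1=e_2=0$. By Lemma 2, $Mq(T)\to0$. With probability tending to one, the indicator therefore changes no window.
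- **Case 2: $\mathcal I<\alpha$ and $\beta<\infty$.** Let $x_t=\hat w_t$ and $e_j=\max(j\beta-\mathcal I,0)$.
- **Case 3: $\mathcal I<\alpha$ and $\beta=\infty$.** Let $x_t=\hat v_t$ and $e_1=e_2=-\mathcal I$.

In every case $e_2-2e_1<\alpha$. Lemma 2, Lemma 3(a,d), and (9) give

$$E\|x_t\|^j=e^{e_jT+o(T)},\qquad j=1,2.$$

There is also a deterministic level $\ell$ such that $\pi=P(\|x_t\|\ge\ell)$ satisfies $\pi\ell^2\ge e^{e_2T-o(T)}$ and $M\pi$ grows exponentially. In Case 1, and in Case 2 with $e_2=0$, this follows from Lemma 3(d), with $\ell$ and $\pi$ both at least $1/\text{poly}$. In the remaining cases it follows from Lemmas 2 and 3(c), with $\pi\ge e^{-\mathcal IT-o(T)}$. There $\ell=1/(z\cdot\text{poly})$ in Case 2 and $\ell=1/\text{poly}$ in Case 3.

*The sample mean.* Let $y_t=x_t'R_{t+1}$. Since $x_t\ge0$, we have $T^{-a}\|x_t\|\le x_t'\mu\le T^{a/2}\|x_t\|$. Hence

$$m_y:=Ey_t=e^{e_1T+o(T)},\qquad Ey_t^2\le e^{e_2T+o(T)}.$$

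Terms more than $T$ dates apart are independent, so

$$E(\bar y-m_y)^2\le(2T+1)Ey_t^2/M\le e^{(e_2-\alpha)T+o(T)}.$$

Because $e_2-\alpha<2e_1$, it follows that $\bar y/m_y\to1$ in probability.

*The sample variance.* By Markov's inequality, $M^{-1}\sum_t(y_t-m_y)^2\le e^{e_2T+o_P(T)}$. For the reverse bound, condition on $x_t$ and use the density bound to get

$$P\big(|y_t-m_y|\ge\ell T^{-a}/4\big)\ge\pi/2.$$

The dates divisible by $T+1$ give independent trials, and $M\pi/T\to\infty$. With probability tending to one, at least $M\pi/(8T)$ of these trials succeed. Thus $M^{-1}\sum_t(y_t-m_y)^2=e^{e_2T+o_P(T)}$. The term $(\bar y-m_y)^2$ is exponentially smaller, so the sample variance of $y$ has the same exponent.

*Conclusion.* With probability tending to one, the Sharpe ratio of $y$ is positive and equals $e^{(e_1-e_2/2)T+o_P(T)}$. It also coincides with $\widehat{SR}$ with probability tending to one. In the ridgeless cases this uses Lemma 1, scale invariance, and the positivity of the sample variance. Finally, $e_2/2-e_1$ is the right side of (4). □

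### A.5 Proof of Theorem 2

If $k>N$, then $p(k)=0$, because returns have a density. This settles $c<1$.

In general, suppose that a nonzero $w\ge0$ is orthogonal to the $k$ vectors $R_t-\mu$. Then $w/(w'\mu)$ interpolates. Conversely, an interpolating portfolio is orthogonal to the $k-1$ differences $R_t-R_1$. These two implications bound $p(k)$ from below and from above.

**Case (i).** Form the matrix with rows $(R_t-\mu)'$ and the matrix with rows $(R_t-R_1)'$. Each has columns in general position, and its law is unchanged when a column changes sign. For $N$ vectors in general position in $\mathbb R^k$, exactly $2\sum_{i<k}\binom{N-1}i$ of the $2^N$ sign choices leave no nonzero nonnegative null vector (Wendel, 1962). With $W\sim\text{Binomial}(N-1,1/2)$, we get

$$P(W\ge k)\le p(k)\le P(W\ge k-1).\tag{10}$$

The standard binomial tail asymptotics give $\mathcal I_0$.

**Case (ii).** Let $\mathcal C=\Sigma^{1/2}\mathbb R_+^N$, where $\Sigma$ is the return covariance. Project a standard Gaussian vector on $\mathcal C$. Let $Q$ be the squared norm of the projection, and let $K$ be the dimension of the face that contains it in its relative interior. We use two published facts, valid for any polyhedral cone that is not a subspace.

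- $Q$ has the law of a $\chi^2_K$ mixture (McCoy and Tropp, 2014).
- A uniformly random subspace of codimension $k<N$ meets $\mathcal C$ nontrivially with probability between $P(K\ge k+1)$ and $P(K\ge k)$. This is the Crofton formula combined with the interlacing inequality (Amelunxen et al., 2014, Section 5).

For Gaussian returns, the $k-1$ differences have the same null space in law as $k-1$ independent centered observations. Hence, for any $\Sigma$,

$$P(K\ge k+1)\le p(k)\le P(K\ge k-1).\tag{11}$$

*Step 1 (the generating function).* Fix $s>1$ and put $\eta=(1-s^{-2})/2$. Then $Es^K=Ee^{\eta Q}$. Direct integration shows that $\phi_s(y)=Ee^{\eta(g_1+y)_+^2}$ for a standard normal $g_1$.

The function $\log\phi_s$ is nonnegative and strictly convex, and it tends to infinity as $y\to+\infty$. By compactness, the condition on $\nu$ gives $\kappa_0>0$ such that

$$\nu\{b:b'\lambda\ge\kappa_0\|\lambda\|\}\ge\kappa_0\quad\text{for all }\lambda.\tag{12}$$

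The minimum that defines $\Psi(s)$ is therefore attained at a unique $\lambda_s$, which is locally bounded in $s$. By the envelope theorem, $\Psi$ is differentiable on $(1,\infty)$.

Rescaling the assets does not change the law of $Q$, so take $D=I$. With independent standard Gaussian vectors $g$ and $h$, convex duality gives

$$Q\overset d=\max_{w\ge0}\big\{2(g+Bh)'w-\|w\|^2-\|B'w\|^2\big\}=\min_\lambda\big\{\|\lambda-h\|^2+F(\lambda)\big\},$$

where $F(\lambda)=\sum_i(g_i+b_i'\lambda)_+^2$. Choosing $\lambda=\lambda_s$ and using $\eta<1/2$, we obtain $Ee^{\eta Q}\le e^{N\Psi(s)+o(N)}$.

For the lower bound, tilt the law of $g$ by $e^{\eta F(\lambda_s)}$. The coordinates remain independent and have uniformly bounded fourth moments. Under the tilt, $F(\lambda)/N$ therefore converges in probability, for each $\lambda$, to a function $f(\lambda)$. This function is strictly convex, because the support of $\nu$ spans the factor space. The first-order condition for $\lambda_s$ says exactly that $\nabla f(\lambda_s)=0$.

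Pointwise convergence of convex functions is locally uniform, so $F(\lambda_s)-\inf F=o_P(N)$ under the tilt. Writing $\tilde E$ for the tilted expectation,

$$Ee^{\eta Q}\ge Ee^{\eta\inf F}=\prod_i\phi_s(b_i'\lambda_s)\cdot\tilde Ee^{-\eta(F(\lambda_s)-\inf F)}=e^{N\Psi(s)+o(N)}.$$

Hence $N^{-1}\log Es^K\to\Psi(s)$.

*Step 2 (growth).* Choosing $\lambda=0$ gives $0\le\Psi(s)\le\log\frac{1+s}2$. For $s\ge2$ and $y\ge0$, we have $\log\phi_s(y)\ge(s^2-1)y^2/2$. With (12), this gives $s\|\lambda_s\|=O(\sqrt{\log s})$. Jensen's inequality gives $\phi_s(y)\ge\frac s2e^{-y^2/2-s|y|}$ for all $y$. Since $\nu$ has bounded support, $\Psi(s)/\log s\to1$ as $s\to\infty$.

*Step 3 (the tail).* This is the usual Gärtner–Ellis argument. Let $\psi(\theta)=\Psi(e^\theta)$, which is convex by Step 1, and let $\psi^*(x)=\sup_{\theta\ge0}\{\theta x-\psi(\theta)\}$. By Step 2, $\psi^*$ is finite and continuous for $x<1$. Chernoff's bound gives $P(K\ge xN)\le e^{-N\psi^*(x)+o(N)}$.

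Every $x'\in(\psi'(0+),1)$ equals $\psi'(\theta)$ for some $\theta>0$. Under the law of $K$ tilted by $e^{\theta K}$, differentiability of $\psi$ implies that $K/N\to x'$ in probability. Undoing the tilt gives $P(K\ge xN)\ge e^{-N\psi^*(x')-o(N)}$ for every $x<x'$.

Let $x'$ decrease to $\max\{x,\psi'(0+)\}$, and note that $\psi^*$ vanishes up to $\psi'(0+)$. The two bounds then match for every $x<1$. By (11), monotonicity, and continuity, Assumption 2 holds with $\mathcal I=c\,\psi^*(1/c)$, which is (5).

**The final claims.** In case (i) they follow from the formula for $\mathcal I_0$. In case (ii), the bound $\Psi(s)\le\log\frac{1+s}2$ gives $\mathcal I\ge\mathcal I_0$ and $\psi'(0+)\le1/2$. Jensen's inequality and (12) give

$$\psi'(0+)\ge\min_\lambda\int E(g_1+b'\lambda)_+^2\,\nu(db)>0.$$

The function (5) is finite, convex, and nonincreasing for $c>1$. It vanishes exactly when $c\ge c_0=1/\psi'(0+)$, so it decreases strictly on $(1,c_0)$. Since $\mathcal I_0(1+)=\log2$, the stated $c^*$ exists and is unique. □

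### A.6 Proof of Theorem 3

The hypotheses imply Assumption 1. We write $C$ for positive constants that do not depend on $T$ or on $z\in(0,1]$. Because the bounds are uniform in $z$, they pass to the ridgeless limits, which exist by Lemma 1.

It suffices to show that the weights $x_t$, after a deterministic rescaling, satisfy

$$E\|x_t\|^4\le C,\qquad Ex_t'\mu\ge1/C.\tag{13}$$

Indeed, the returns then have bounded fourth moments and are independent at lags above $T$. Since $T/M\to0$, Chebyshev's inequality shows that their sample mean is bounded away from zero and their sample second moment is bounded, with probability tending to one.

Let $\xi=\sqrt T(\hat\mu-\mu)$. We can write $T\hat\Sigma=G'G$, where $G$ has $T-1$ independent centered Gaussian rows with covariance $\Sigma$ and is independent of $\xi$. For a closed cone $\mathcal D$, define

$$Z(\mathcal D)=\sup\{\xi'w:w\in\mathcal D,\ w'\Sigma w\le1\},\qquad\omega(\mathcal D)=E_\xi Z(\mathcal D).$$

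Gaussian concentration gives $P(|Z-\omega|>y)\le2e^{-y^2/2}$. We also use the inequality of Gordon (1988). If $G_k$ has $k$ rows distributed as those of $G$, then with probability at least $1-e^{-y^2/2}$,

$$\|G_kw\|\ge\big(\sqrt{k-1}-\omega(\mathcal D)-y\big)\sqrt{w'\Sigma w}\quad\text{for all }w\in\mathcal D.\tag{14}$$

*The solution is diversified.* For $\eta\in(0,1)$, let $\mathcal D=\{w\ge0:\iota'w\le\eta\sqrt N\|w\|\}$. For $w\ge0$,

$$\xi'w\le\eta^{-1/2}\iota'w+\|(\xi-\eta^{-1/2}\iota)_+\|\,\|w\|.$$

Moreover $E(\xi_i-\eta^{-1/2})_+^2\le\eta E\xi_i^4$. Hence $\omega(\mathcal D)\le C\sqrt{\eta N}$, with $C$ independent of $\eta$.

For small fixed $\eta$, apply concentration and (14) with $y=\sqrt{\eta N}$. Outside an exponentially small event, every $w\in\mathcal D$ has $w'\hat\mu\le C\sqrt\eta\,\|w\|$ and $w'\hat\Sigma w\ge\|w\|^2/(2\Gamma)$. The objective in (1) is then at most $C\eta$ on $\mathcal D$.

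Let $u=\iota/\sqrt N$. Outside another exponentially small event, $u'\hat\mu\ge1/(2\Gamma)$, $u'\hat\Sigma u\le2\Gamma$, and $\|\hat\mu\|\le C$. Optimizing over multiples of $u$ gives $V\ge1/C$. Now fix $\eta$ so small that these bounds force $\hat w\notin\mathcal D$. By (8), outside an exponentially small event,

$$\iota'\hat w\ge\eta\sqrt N\,L,\qquad\mu'\hat w\ge L/C,\qquad L\ge1/C.\tag{15}$$

*Part (i).* Let $x=\sqrt N\hat w/\iota'\hat w$. When (15) holds, $\|x\|\le1/\eta$ and $x'\mu\ge1/\Gamma$. In all cases $\|x\|\le\sqrt N$ and $x'\mu\ge0$. This gives (13).

*Part (ii).* Let $x=z(\hat\Sigma+zI)^{-1}\hat\mu$, so that $\|x\|\le\|\hat\mu\|$. Let $P_0$ be the orthogonal projection on $\ker G$. The subspace $\Sigma^{1/2}\ker G$ is uniformly distributed and has dimension $N-T+1$. Since $\hat\mu$ and $\hat\Sigma$ are independent,

$$Ex'\mu\ge E\mu'P_0\mu\ge\frac1\Gamma E\max_{0\ne w\in\ker G}\frac{(\mu'w)^2}{w'\Sigma w}=\frac{N-T+1}{\Gamma N}\,\mu'\Sigma^{-1}\mu\ge\frac1C .$$

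*Part (iii).* We first show that $\limsup EK/T<1$. The Gaussian Poincaré inequality gives $\operatorname{Var}K\le\operatorname{Var}Q\le4EQ\le4N$. If the claim failed, then along a subsequence $k=\min(T,\lfloor EK-T^{2/3}\rfloor)$ would satisfy $k/T\to1$. By (11) and Chebyshev's inequality, $p(k)\to1$ along it, which contradicts the hypothesis.

Since $\omega(\mathbb R^N_+)\le\sqrt{EQ}=\sqrt{EK}$, inequality (14) gives $w'\hat\Sigma w\ge\|w\|^2/C$ for all $w\ge0$, outside an exponentially small event. By (8), $L\le C$ outside such an event as well.

Step 4 of Lemma 2 gives $P(\mathcal A)\le e^{-\mathcal IT+o(T)}$, using only the assumed upper bound on $p$. By Lemma 3(a) and (15), the truncated weights $x=\hat w1_{\mathcal A^c}$ therefore satisfy (13).

If $\mathcal I>\alpha$, the truncation changes no window, with probability tending to one. If $\mathcal I>2\beta$, then (9) gives $E[L^2;\mathcal A]\to0$. The truncation then changes the sample mean and the root mean square of returns by $o_P(1)$. In either case the claim follows.

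*Part (iv).* Let $x=z\hat w$. By (8), $\|x\|\le\|\hat\mu\|$. Optimizing over $\mathcal K=\mathbb R_+^N\cap\ker G$ and using $\mu\ge0$, we get

$$\|\hat\mu\|\,\|x\|\ge2zV\ge Z(\mathcal K)^2/(\Gamma T).$$

By the hypothesis and the differencing argument of Section A.5, $\mathcal K$ meets the null space of $\lceil\zeta T\rceil$ further independent rows nontrivially, with probability tending to one. Apply (14) to those rows, conditionally on $\mathcal K$. It follows that $\omega(\mathcal K)>\sqrt{\zeta T}/2$ with probability tending to one.

Concentration now gives $Z(\mathcal K)\ge\sqrt{\zeta T}/4$, and hence $\|x\|\ge1/C$, with probability tending to one. Together with (15) and $x'\mu\ge0$, this gives (13). □
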